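# Minimax Function Selection in Sparse Additive Models: A Short Proof by Leaving One Function Out

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu [2025] determined how large the nonzero components of a sparse additive model must be in order to be selected, under two risks: FDR + FNR, and the probability of wrong recovery. We give a short, self-contained proof of both minimax separation rates. The two lower bounds follow from one inequality, proved by deleting one active function and applying Cauchy–Schwarz once. The upper bounds use only the expected numbers of errors. All constants are explicit, and the results hold for every sparsity $s\ge1$.

## 1 Introduction

A sparse additive model (SpAM) represents a function of many variables as a sum of a few univariate functions [Ravikumar et al., 2009, Raskutti et al., 2012]. In Gaussian white noise, one observes

$$dY_x=\sum_{j=1}^p f_j(x_j)\,dx+\sigma\,dB_x,\qquad x\in[0,1]^p,$$

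where at most $s$ of the $f_j$ are nonzero. The selection problem is to identify them.

Suppose that each $f_j$ lies in an ellipsoid with squared semi-axes $\mu_1\ge\mu_2\ge\cdots$. The main result of Liu [2025, Theorems 1–3] is that the critical size of $\|f_j\|_2^2$ is

$$\epsilon^2(t):=\sigma^2t+\nu(t),\qquad \nu(t):=\max_{k\ge1}\big(\sigma^2\sqrt{kt}\wedge\mu_k\big).\tag{1}$$

Here $t=\log(p/s)$ if the risk is the false discovery rate plus the false negative rate (FDR + FNR), and $t=\log p$ for exact recovery. This paper gives a simpler proof of that result.

### 1.1 Related work

**Background of the selection problem.** Asymptotic selection thresholds in SpAM were found by Ingster and Stepanova [2014] and Butucea and Stepanova [2017]. For FDR + FNR in sequence models, Arias-Castro and Chen [2017] and Rabinovich et al. [2020] proved lower bounds for thresholding rules. Abraham et al. [2024] treated arbitrary rules by comparison with the Bayes rule of a weighted classification problem.

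**The existing proof.** The lower bounds of Liu [2025] first reduce to selectors that depend on column norms. They then use the monotone likelihood ratio of the noncentral chi-squared family, and compare order statistics through the anti-concentration bound of Zhang and Zhou [2020]. For exact recovery, this is combined with a lower bound of Butucea et al. [2023], which comes from identifying the minimax selector. For FDR + FNR, it is combined with a block prior, a posterior calculation and the general bound of Abraham et al. [2024]. Our proof needs none of these steps.

**Sources of our argument.** The closest idea comes from coding for random access. There one isolates a single user, regards the output as a list of bounded size, and applies the meta-converse of Polyanskiy et al. [2010]; see Kowshik et al. [2019, Theorem IV.1]. A selector can return a list of any size. We handle this by working with the larger of the two error proportions, which is the distortion that Reeves and Gastpar [2010] studied through Fano's inequality.

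The other ingredients are classical. The random-sign prior comes from signal detection [Baraud, 2002, Ingster and Suslina, 2003]. Second-moment bounds with one active index are also standard [Tsybakov, 2009, Chapter 2], and Liu [2025, Appendices G, I and J.2] uses them with this prior for the probability of wrong recovery. For the upper bounds we keep Liu's selectors and truncation estimate, the latter inspired by Kotekal and Gao [2024]. The chi-squared tail bounds are due to Laurent and Massart [2000] and Birgé [2001]. We prove each of these facts in the form needed.

### 1.2 Main contributions and organization

The question addressed here is the following.

> Is the second moment of one likelihood ratio enough to give both lower bounds?

1. **One inequality for both lower bounds.** Let $M$ be the second moment of the likelihood ratio of one active component. Lemma 1 shows that, for a uniformly random support $S$ of size $s$, every selector $\hat S$ satisfies
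$$\mathbf E\,\frac{|\hat S\cap S|}{|\hat S|\vee s}\le\sqrt{\frac{sM}{p-s+1}}.$$
This gives the FDR + FNR bound, and its case $s=1$ gives the exact recovery bound. It is the main simplification.

2. **Upper bounds from expectations.** A deterministic inequality removes the random denominator of the FDR. No concentration bound for the number of discoveries is needed.

3. **Fewer assumptions.** We do not require $s$ to be large, and the constant in the lower bounds is $1/3$ at every error level.

Section 2 sets up the problem and Section 3 states the results. Section 4 interprets the lower bound. The appendices contain the limitations and all proofs.

### 1.3 Notation

We write $[p]=\{1,\dots,p\}$, and use $\vee$ and $\wedge$ for maximum and minimum. Sets named $S$ or $A$ are subsets of $[p]$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

## 2 Preliminary and problem setup

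### 2.1 Function settings

Expand each centered function $f_j$ in an orthonormal system of centered functions, with coefficients $\theta_{\cdot j}=(\theta_{ij})_{i\ge1}$. As in Liu [2025], the data are the empirical coefficients

$$X_{ij}=\theta_{ij}+\sigma\xi_{ij},\qquad i\ge1,\ j\in[p],$$

where the $\xi_{ij}$ are independent $N(0,1)$ variables. Each column $\theta_{\cdot j}$ belongs to

$$\mathcal E=\Big\{\theta:\sum_{i\ge1}\theta_i^2/\mu_i\le1\Big\},\qquad \mu_1\ge\mu_2\ge\cdots\ge0,$$

where $\mu_i=0$ forces $\theta_i=0$. The maximum in (1) is attained, because its terms are eventually non-increasing in $k$.

Let $S_f=\{j:f_j\ne0\}$ and $1\le s\le p$. The class $\mathcal F_s(r^2)$ consists of those $f$ with $|S_f|\le s$ and $\|f_j\|_2^2\ge r^2$ for all $j\in S_f$. Its subclass with $|S_f|=s$ is $\mathcal F_{=s}(r^2)$. An upper bound over an empty class holds vacuously.

### 2.2 Problem setup

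A selector is a measurable map $X\mapsto\hat S\subseteq[p]$. The upper bounds use the truncated selectors

$$\hat S_{t,y}=\Big\{j:\ \sigma^{-2}\sum_{i=1}^KX_{ij}^2\ge K+2\sqrt{Ky}+2y\Big\},\qquad K=\min\{k\ge1:\mu_k\le\sigma^2\sqrt{kt}\}.\tag{2}$$

For the lower bounds, take two laws $P_1\ll P_0$ for a single column, and put

$$L=\frac{dP_1}{dP_0},\qquad M=\int L^2\,dP_0 .$$

Under $\mathbf P_S$, the columns $X_{\cdot j}$ are independent, with law $P_1$ for $j\in S$ and law $P_0$ otherwise. The *mean overlap* of a selector is

$$\Gamma_s(\hat S)=\binom ps^{-1}\sum_{|S|=s}\mathbf E_S\,\frac{|\hat S\cap S|}{|\hat S|\vee s}.\tag{3}$$

## 3 Main result: the two separation rates

Theorems 1–3 are numbered to match those of Liu [2025].

### 3.1 From sparse multiple testing: FDR + FNR

For $|S_f|=s$, the risk is

$$R(f,\hat S)=\mathbf E_f\,\ell(\hat S,S_f),\qquad \ell(\hat S,S)=\frac{|\hat S\setminus S|}{|\hat S|\vee1}+\frac{|S\setminus\hat S|}{s}.$$

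**Theorem 1 (Upper bound for multiple testing).** *Let $\delta\in(0,1)$, $t=\log(p/s)\ge1$ and $\sigma^2t<\mu_1$. Suppose that*

$$r^2\ge\frac{22}{\sqrt\delta}\,\nu(t)+\frac{36}{\delta}\,\sigma^2t.\tag{4}$$

*Then, with $y=5\log\frac p{s\delta}$,*

$$\sup_{f\in\mathcal F_{=s}(r^2)}R(f,\hat S_{t,y})\le\delta .$$

**Theorem 2 (Lower bound for multiple testing).** *Let $s\le p/2$, $t=\log(p/s)$ and $\sigma^2t\le\mu_1$. If $0<r^2\le\epsilon^2(t)/3$, then*

$$\inf_{\hat S}\ \sup_{f\in\mathcal F_{=s}(r^2)}R(f,\hat S)\ge1-\sqrt2\,(s/p)^{1/4}.$$

*In particular, the minimax risk is at least $1-\delta$ when $p/s\ge4/\delta^4$.*

**Remark 1 (Comparison of statements).** Liu assumes $\sigma^{-2}>C_{\delta,1}t/\mu_1$, $p/s\ge C_{\delta,2}$ and $s\ge C_{\delta,3}$, and states the lower bound for $r^2\le c_{\delta,4}\,\epsilon^2(t)$. Theorems 1 and 2 give those statements with

$$C_{\delta,1}=1,\qquad C_{\delta,2}=4/\delta^4,\qquad C_{\delta,3}=1,\qquad c_{\delta,4}=1/3 .$$

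The selector in Theorem 1 is exactly Liu's. The signal condition there implies (4), since it has the larger coefficient $6(\sqrt{10}+2)/\sqrt\delta+\sqrt2$ in front of $\nu(t)$.

**Remark 2 (Risk close to one).** The argument printed in Liu [2025, Appendix E] applies the bound of Abraham et al. [2024] with weight $\rho=1$. The resulting lower bound is at most $a/(1+a)$ for some $a<1$, so it stays below $1/2$. Theorem 2 confirms the stated bound $1-\delta$ for every $\delta\in(0,1)$.

### 3.2 From support recovery: probability of wrong recovery

**Theorem 3 (Support recovery).** *Let $\delta\in(0,1)$, $t=\log p\ge1$ and $\sigma^2t<\mu_1$.*

*(a) If $0<r^2\le\epsilon^2(t)/3$, then*

$$\inf_{\hat S}\ \sup_{f\in\mathcal F_s(r^2)}\mathbf P_f(\hat S\ne S_f)\ge1-p^{-1/4},$$

*which is at least $1-\delta$ when $p\ge\delta^{-4}$.*

*(b) If (4) holds and $y=\log(2p/\delta)$, then*

$$\sup_{f\in\mathcal F_s(r^2)}\mathbf P_f(\hat S_{t,y}\ne S_f)\le\delta .$$

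The selector in (b) is that of Liu [2025, Remark 4].

Under the stated conditions, the minimax risk in each problem is therefore at least $1-\delta$ for $r^2\le\epsilon^2(t)/3$, and at most $\delta$ for $r^2\ge36\,\epsilon^2(t)/\delta$. In the sense of Liu [2025, Definitions 1 and 2], the minimax separation rates are

$$\epsilon^2_{test}\asymp\epsilon^2\big(\log(p/s)\big),\qquad \epsilon^2_{rec}\asymp\epsilon^2(\log p).$$

## 4 Discussion: selection and a single test

If the proof of Lemma 1 is stopped before Cauchy–Schwarz, it turns any selector into a test for one column. Theorems 1–3 do not depend on this observation.

**Proposition 1.** *For every selector $\hat S$, there is a test $\varphi$ with values in $[0,1]$ such that*

$$\int\varphi\,dP_0\le\frac{s}{p-s+1},\qquad \int\varphi\,dP_1=\Gamma_s(\hat S).$$

The average FDR + FNR risk is at least $1-\Gamma_s(\hat S)$, by (6) below. Selection is thus at least as hard as detecting one function at a level of about $s/p$. This explains why $\log(p/s)$ enters both terms of (1): both come from the level of that test.

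The reduction also retains sharp constants. Take $P_0=N(0,1)$ and $P_1=N(a,1)$, where $a=\sqrt{2\log(p/s)}+b$, $b$ is fixed and $p/s\to\infty$. The Neyman–Pearson lemma shows that every selector has average risk at least

$$\Phi\Big(\Phi^{-1}\Big(1-\frac s{p-s+1}\Big)-a\Big)=\Phi(-b)+o(1).$$

This recovers the lower bound in Theorem 1 of Abraham et al. [2024].

## A Limitations

This paper treats the main result of Liu [2025]. It does not address that paper's further results on adaptation and estimation (Theorems 4–7). Lemma 1 uses independence of the columns, so it does not apply directly to correlated designs. We have not optimized the constants.

## B Proof of Theorem 3

The three lemmas used in Appendices B–D are stated and proved in Appendix E.

### B.1 The lower bound

Take the prior $\pi$ and the laws $P_0,P_1$ of Lemma 2, so that $M\le e^{t/2}=\sqrt p$. Choose a singleton $S$ uniformly, draw its coefficient column from $\pi$, and set the other columns to zero. Then $f\in\mathcal F_s(r^2)$, and given $S$ the data have law $\mathbf P_S$.

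The ratio in (3) equals $1$ when $\hat S=S$. By Lemma 1 with sparsity $1$, the average probability of correct recovery is at most

$$\Gamma_1(\hat S)\le\sqrt{M/p}\le p^{-1/4}.\qquad\square$$

### B.2 The upper bound

Since $\log(1/\delta)\le1/\delta-1$, we have

$$t+\log(1/\delta)\le t/\delta\qquad\text{for all }t\ge1.\tag{5}$$

Hence $y=\log(2p/\delta)\le2t/\delta$ and $e^{-2t/\delta}\le(\delta/p)^2$. By Lemma 3, each index is misclassified with probability at most $\delta/p$. A union bound finishes the proof. $\square$

## C Proof of Theorem 1

Write $\hat S=\hat S_{t,y}$, $V=|\hat S\setminus S_f|$ and $U=|S_f\setminus\hat S|$. Then $V\le|\hat S|$ and $|\hat S|+U\ge s$. For nonempty $\hat S$, it follows that

$$\frac V{|\hat S|}\le\frac{V+U}{|\hat S|+U}\le\frac{V+U}s .$$

Thus $\ell(\hat S,S_f)\le(V+2U)/s$, and this also holds when $\hat S$ is empty.

By (5), $y\le5t/\delta$ and $e^{-2t/\delta}\le(s\delta/p)^2$. Lemma 3 and $p/s\ge e$ now give

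$$R(f,\hat S)\le\frac ps\Big(\frac{s\delta}p\Big)^5+2\Big(\frac{s\delta}p\Big)^2\le(e^{-4}+2e^{-2})\,\delta\le\delta.\qquad\square$$

## D Proof of Theorem 2

For $|S|=s$,

$$\ell(\hat S,S)\ge1-\frac{|\hat S\cap S|}{|\hat S|\vee s}.\tag{6}$$

Indeed, the right side equals the first term of $\ell$ if $|\hat S|>s$, and the second term otherwise.

Take $\pi,P_0,P_1$ from Lemma 2, so that $M\le\sqrt{p/s}$. Choose $S$ uniformly among sets of size $s$, draw its coefficient columns independently from $\pi$, and set the others to zero. Then $f\in\mathcal F_{=s}(r^2)$, and given $S$ the data have law $\mathbf P_S$. By (6), Lemma 1 and $p-s+1\ge p/2$, the average risk is at least

$$1-\Gamma_s(\hat S)\ge1-\sqrt{2sM/p}\ge1-\sqrt2\,(s/p)^{1/4}.\qquad\square$$

## E Technical lemmas

**Lemma 1 (Leaving one function out).** *For all $P_1\ll P_0$, all $1\le s\le p$ and every selector,*

$$\Gamma_s(\hat S)\le\sqrt{\frac{sM}{p-s+1}}.$$

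*Proof.* Put $w_j=\mathbf 1(j\in\hat S)/(|\hat S|\vee s)$, so that $\sum_jw_j^2\le1/s$. For $j\notin A$, the law $\mathbf P_{A\cup\{j\}}$ has density $L(X_{\cdot j})$ with respect to $\mathbf P_A$. Writing $A=S\setminus\{j\}$ therefore gives

$$\binom ps\Gamma_s(\hat S)=\sum_{|S|=s}\sum_{j\in S}\mathbf E_S\,w_j=\sum_{|A|=s-1}\mathbf E_A\sum_{j\notin A}w_j\,L(X_{\cdot j}).\tag{7}$$

Under $\mathbf P_A$, each of the $p-s+1$ columns outside $A$ has law $P_0$. By Cauchy–Schwarz, each expectation on the right is at most

$$\Big(\mathbf E_A\sum_{j\notin A}w_j^2\Big)^{1/2}\Big(\mathbf E_A\sum_{j\notin A}L(X_{\cdot j})^2\Big)^{1/2}\le\sqrt{\frac{(p-s+1)M}s}.$$

The claim follows from $\binom p{s-1}\big/\binom ps=s/(p-s+1)$. $\square$

**Lemma 2 (Random signs).** *Let $t>0$, $\sigma^2t\le\mu_1$ and $0<r^2\le\epsilon^2(t)/3$. Let $\xi$ be a sequence of independent $N(0,1)$ variables, and let $P_0$ be the law of $\sigma\xi$. There is a prior $\pi$ on $\{\theta\in\mathcal E:\|\theta\|_2=r\}$ such that the law $P_1$ of $\theta+\sigma\xi$, with $\theta\sim\pi$ independent of $\xi$, satisfies $M\le e^{t/2}$.*

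*Proof.* Let $\theta_i=\pm r/\sqrt k$ for $i\le k$, with independent uniform signs, and let $\theta_i=0$ for $i>k$. Then $\theta\in\mathcal E$ provided that $r^2\le\mu_k$. The likelihood ratio is

$$L(z)=\mathbf E_\theta\exp\big\{(\langle\theta,z\rangle-r^2/2)/\sigma^2\big\}.$$

Let $\theta'$ be an independent copy of $\theta$. Gaussian integration and the bound $\cosh u\le e^{|u|}\wedge e^{u^2/2}$ give

$$M=\mathbf E\,e^{\langle\theta,\theta'\rangle/\sigma^2}=\cosh^k\Big(\frac{r^2}{k\sigma^2}\Big)\le\exp\Big(\frac{r^2}{\sigma^2}\wedge\frac{r^4}{2k\sigma^4}\Big).$$

If $r^2\le\nu(t)$, let $k$ attain the maximum in (1). Then $r^2\le\mu_k$ and $r^4/(2k\sigma^4)\le t/2$.

If $r^2>\nu(t)$, then $3r^2\le\sigma^2t+r^2$. Hence $r^2\le\sigma^2t/2\le\mu_1$, and $k=1$ works. $\square$

**Lemma 3 (Errors in one column).** *Let $\delta\in(0,1)$, $t\ge1$, $\sigma^2t<\mu_1$ and $0<y\le5t/\delta$. If (4) holds and $f\in\mathcal F_s(r^2)$, then*

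$$\mathbf P_f(j\in\hat S_{t,y})\le e^{-y}\quad\text{for }j\notin S_f,\qquad \mathbf P_f(j\notin\hat S_{t,y})\le e^{-2t/\delta}\quad\text{for }j\in S_f.$$

*Proof.* Put $\tau=t/\delta$, $W=\sigma^{-2}\sum_{i\le K}X_{ij}^2$ and $B=\sigma^{-2}\sum_{i\le K}\theta_{ij}^2$. For $u<1/2$, Gaussian integration gives $\mathbf E e^{uW}=(1-2u)^{-K/2}e^{Bu/(1-2u)}$. Hence

$$\log\mathbf E\,e^{u(W-K-B)}=K\int_0^u\frac{2v}{1-2v}\,dv+\frac{2Bu^2}{1-2u}\le\frac{(K+2B)u^2}{1-2(u\vee0)}.$$

*Non-support.* Here $B=0$. Markov's inequality with $u=\sqrt y/(\sqrt K+2\sqrt y)$ gives

$$\mathbf P_f\big(W\ge K+2\sqrt{Ky}+2y\big)\le\exp\big\{u\sqrt{Ky}-u(2\sqrt{Ky}+2y)\big\}=e^{-y}.$$

*Support.* Markov's inequality with $u=-\sqrt{2\tau/(K+2B)}$ shows that, with probability at least $1-e^{-2\tau}$,

$$W-K\ge B-2\sqrt{2\tau(K+2B)}\ge\frac B2-2\sqrt{2K\tau}-8\tau .$$

The second step uses $4\sqrt{B\tau}\le B/2+8\tau$. Since $y\le5\tau$, the index $j$ is selected on this event provided that

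$$B\ge4(\sqrt5+\sqrt2)\sqrt{K\tau}+36\tau.\tag{8}$$

To check (8), note that $K\ge2$, because $\mu_1>\sigma^2t\ge\sigma^2\sqrt t$. The terms $k=K$ and $k=K-1$ in (1) give

$$\nu(t)\ge\mu_K,\qquad \nu(t)\ge\sigma^2\sqrt{(K-1)t}\ge\sigma^2\sqrt{Kt/2}.$$

The ellipsoid constraint gives $\sum_{i>K}\theta_{ij}^2\le\mu_K$. Therefore, by (4),

$$B\ge\frac{r^2-\nu(t)}{\sigma^2}\ge\frac{21\,\nu(t)}{\sigma^2\sqrt\delta}+36\tau\ge\frac{21}{\sqrt2}\sqrt{K\tau}+36\tau .$$

This implies (8), since $21>4\sqrt{10}+8$. $\square$

## F Proof of Proposition 1

With the weights $w_j$ from the proof of Lemma 1, define

$$\varphi(z)=\binom ps^{-1}\sum_{|A|=s-1}\sum_{j\notin A}\mathbf E_A\big[w_j\mid X_{\cdot j}=z\big],$$

where each conditional expectation is computed by integrating out the other columns. The sum has $s\binom ps$ terms, each in $[0,1/s]$, so $0\le\varphi\le1$. Since $\sum_jw_j\le1$,

$$\int\varphi\,dP_0\le\binom p{s-1}\Big/\binom ps=\frac s{p-s+1}.$$

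Finally, (7) gives $\int\varphi\,dP_1=\int\varphi L\,dP_0=\Gamma_s(\hat S)$. $\square$
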